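# Sharp Wasserstein Stability for Gaussian Deconvolution around Arbitrary Log-Concave References

Claude

*Autonomous unpublished manuscript*

## Abstract

Near a reference whose potential has Hessian bounded above and below, Gaussian deconvolution of log-concave laws is known to have inverse modulus $\ell^{-3/2}$ in $W_2$, where $\ell=\log(1/\varepsilon)$. We remove both Hessian bounds and find the exact order of the worst-case modulus in every fixed dimension and every $W_p$, $1\le p<\infty$. The order $\ell^{-3/2}$ persists when the Laplacian of the potential has a bounded $p$th moment. If only a moment of order $q<p$ is bounded, the sharp order is $\ell^{-1/2-q/p}(\log\ell)^{-1+q/p}$. Over all isotropic log-concave references it is $\ell^{-1/2-1/(2p)}/\log\ell$, and without a lower bound on the covariance it is $\ell^{-1/2}(\log\ell)^{-1-1/p}$. The discrepancy $\varepsilon$ may be output $W_1$ distance or regret of the reference Bayes estimator. The upper proof continues the Fourier data analytically along the slopes of the reference potential, then compares the two densities pointwise on ellipsoidal cells. The same orders, with $\ell=\log n$, are the minimax estimation rates.

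**Keywords.** Gaussian deconvolution; log-concavity; Wasserstein distance; analytic continuation; minimax estimation.

**2020 Mathematics Subject Classification.** 62G07, 62G20, 60E15.

## 1 Introduction

Two log-concave laws can be far apart even when their Gaussian convolutions nearly coincide. Schubr [1] measured this loss exactly when one of the laws, the reference, has a $C^2$ potential $U$ with $cI\le D^2U\le CI$: an output discrepancy $\varepsilon$ permits a $W_2$ error of order $(\log(1/\varepsilon))^{-3/2}$. That hypothesis excludes logistic and exponential laws and uniform laws on convex bodies. The subject of this paper is the stability that log-concavity provides without it.

For $W_2$ the answer is as follows. The exponent $3/2$ needs only square integrability of $\Delta U$ under the reference, and a bound on a lower moment does not suffice. Over all isotropic log-concave references the sharp modulus is
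$$\frac{1}{(\log(1/\varepsilon))^{3/4}\,\log\log(1/\varepsilon)}.$$
We prove the corresponding statements for every finite Wasserstein order, with upper and lower bounds that agree up to constants.

The results are in Section 2. Sections 3–7 prove the upper bounds and Section 8 builds the matching pairs. The last two sections treat individual references and estimation.

### Relation to previous work

The closest result is [1, Theorem 2.1], which is the case of bounded, uniformly positive curvature and $p=2$ in Corollary 2.2 below. Without shape constraints, Nguyen [2] and Dedecker–Michel [3] obtain the logarithmic power $1/2$. Baliga [4] proves $W_2^2\le Cd/m^3$ for laws that share $m$ moments. That estimate is explicit in the dimension, but both laws must have bounded Hessians and bounded posterior covariances. Park and Kim [5] study univariate log-concave deconvolution in $L^2$. We know their work only through its summary in [1], and claim no priority for the case $d=1$, $p=2$ of the density bound (4).

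Several ingredients are borrowed. The two observations, the oscillation of amplitude $T^{-2}$ in Lemma 8.1, and the passage from moduli to risks follow [1]. Separating a convex level set to deconvolve pointwise goes back to Eldan–Klartag [6], and is combined with positive bandlimited kernels in [1]. Meister [7] used analytic continuation to deconvolve compactly supported densities. The logarithmic reach of continuation along a strip is classical; see Trefethen [8], and Bizeul–Klartag [9] for a related logarithm in approximation with exponential weights. The new steps are the transfer of steep tails to the unknown input, the resulting frequency ellipsoid, a second-order pointwise comparison, and the localized lower family.

### The proof mechanism

The observation determines frequencies up to $R\asymp\sqrt{\log(1/\varepsilon)}$. If the reference potential has slope $s$ in some direction, we show that the unknown input has a comparable exponential tail in that direction. The Fourier data then extend to frequency of order $R+s\log R$. Consequently, outside a set of negligible mass, the potential changes by only $O(1/\log R)$ across a resolution cell. On each cell, log-concavity forces the two densities to agree up to a relative error $\beta$, which measures how far the reference is from being affine there. Transport across cells then costs $R^{-1}\|\beta\|_{L^p}$. For sharpness, we bend the potential by a slope of order $R/\log R$ over a length $1/R$ and hide a wave packet in the bend.

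## 2 Model and main results

Let $\phi_\sigma$ be the density of $N(0,\sigma^2I)$ on $\mathbb R^d$, and put $f^\sigma=f*\phi_\sigma$. Let $\mathcal L_d$ be the set of all log-concave probability densities. For $X\sim f$ and $Y=X+\sigma G$, with $G$ an independent standard Gaussian, put $m_f(y)=\mathbb E_f[X\mid Y=y]$. As in [1], an input $f$ is compared with a reference $g$ through
$$\mathcal O_W(f,g)=W_1(f^\sigma,g^\sigma),\qquad \mathcal O_R(f,g)=\mathbb E_f|X-m_g(Y)|^2-\mathbb E_f|X-m_f(Y)|^2 .$$
For $a\in\{W,R\}$, the inverse modulus at $g$ is
$$\mathcal M_{a,p}(g;\varepsilon)=\sup\{W_p(f,g):\ f\in\mathcal L_d,\ \mathcal O_a(f,g)\le\varepsilon\}.$$
No condition is placed on the moments, support or smoothness of $f$.

For $1\le q<\infty$ and $K>d$, consider three nested classes of references:
$$\begin{aligned}
\mathcal B_d&=\{g\in\mathcal L_d:\ \mathbb E_gX=0,\ \operatorname{Cov}(g)\le I\},\\
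\mathcal C_d&=\{g\in\mathcal L_d:\ \mathbb E_gX=0,\ \operatorname{Cov}(g)=I\},\\
\mathcal K_{q,K}&=\{g=e^{-U}\in\mathcal C_d:\ U\in C^2(\mathbb R^d),\ \|\Delta U\|_{L^q(g)}\le K\}.
\end{aligned}$$
The standard Gaussian, for which $\Delta U=d$, belongs to all three. Define
$$r_{\mathcal G,p}(\ell)=\begin{cases}
\ell^{-3/2},&\mathcal G=\mathcal K_{q,K},\ q\ge p,\\
\ell^{-1/2-q/p}(\log\ell)^{-1+q/p},&\mathcal G=\mathcal K_{q,K},\ q<p,\\
\ell^{-1/2-1/(2p)}(\log\ell)^{-1},&\mathcal G=\mathcal C_d,\\
\ell^{-1/2}(\log\ell)^{-1-1/p},&\mathcal G=\mathcal B_d .
\end{cases}\tag{1}$$

**Theorem 2.1 (Sharp moduli without Hessian bounds).** *Fix $d\ge1$, $\sigma>0$, $1\le p<\infty$ and one of the classes $\mathcal G$ in (1). There are $c,C,\varepsilon_0>0$, depending only on $d,\sigma,p,\mathcal G$, such that for $a=W,R$ and $0<\varepsilon\le\varepsilon_0$,*
$$c\,r_{\mathcal G,p}(\log(1/\varepsilon))\le\sup_{g\in\mathcal G}\mathcal M_{a,p}(g;\varepsilon)\le C\,r_{\mathcal G,p}(\log(1/\varepsilon)).\tag{2}$$
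*The lower bound is realized by smooth positive pairs $f,g\in\mathcal G$ with equal covariance.*

The next two statements concern a single reference.

**Corollary 2.2 (Integrable curvature).** *Let $g=e^{-U}\in\mathcal L_d$, with $U\in C^2(\mathbb R^d)$ and arbitrary mean and covariance. If $\int(\Delta U)^pg<\infty$, then for $a=W,R$ and small $\varepsilon$,*
$$\mathcal M_{a,p}(g;\varepsilon)\le C(\log(1/\varepsilon))^{-3/2}.$$
*A lower bound of the same order holds, through inputs with the mean and covariance of $g$, whenever for some $C_0>0$ and all $x$*
$$U(x)\le C_0(1+|x|^2),\qquad D^2U(x)\ge e^{-C_0(1+|x|^2)}I.\tag{3}$$
*The constants may depend on $g,\sigma,p$.*

Every reference in [1] meets both conditions for all $p$. So do products of logistic densities and the density proportional to $e^{-\sqrt{1+|x|^2}}$. The upper bound also covers all convex polynomial potentials.

**Corollary 2.3 (Sharpness at a fixed reference).** *Let $0<\varphi(\varepsilon)=o\big(r_{\mathcal C_d,p}(\log(1/\varepsilon))\big)$ as $\varepsilon\to0$. Then some $g\in\mathcal C_d$ satisfies $\limsup_{\varepsilon\to0}\mathcal M_{W,p}(g;\varepsilon)/\varphi(\varepsilon)=\infty$.*

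### 2.1 Estimation

**Theorem 2.4 (Minimax rates).** *Fix $d,\sigma,p,\mathcal G$ as in Theorem 2.1. From $n$ independent observations with density $g^\sigma$, as $n\to\infty$,*
$$\inf_{\widehat\mu_n}\sup_{g\in\mathcal G}\mathbb E_gW_p(\widehat\mu_n,g)\asymp r_{\mathcal G,p}(\log n),$$
*where the infimum runs over measurable probability-valued estimators. For density estimators,*
$$\inf_{\widehat g_n}\sup_{g\in\mathcal C_d}\mathbb E_g\|\widehat g_n-g\|_{L^p(\mathbb R^d)}\asymp\frac{(\log n)^{-1/(2p)}}{\log\log n}.\tag{4}$$

Below, $c$ and $C$ are positive constants depending on the fixed parameters, and may change between occurrences. We do not track their dependence on $d$. We write $B_r$ for the closed centered ball, $|\cdot|$ for Euclidean and operator norms, and $\widehat f(\xi)=\int e^{-ix\cdot\xi}f(x)\,dx$.

## 3 Classical estimates and the observed frequencies

We use three standard facts about log-concave laws.

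- **Envelopes** [10, Theorem 2]. Every $g\in\mathcal C_d$ satisfies $c\mathbf 1_{B_c}\le g\le Ce^{-c|x|}$, with constants depending only on $d$. The variation of a log-concave integrable function on a line is twice its supremum, so $g$ and $\sqrt g$ have total variation at most $C$.
- **Borell's lemma** [11]. If $Z$ is a real log-concave random variable and $\Pr(|Z|\le m)\ge2/3$, then $\mathbb Ee^{c|Z|/m}\le2$ for an absolute $c$. This applies whenever $m^2\ge3\mathbb EZ^2$.
- **Poincaré inequality** [12]. If $g\in\mathcal L_d$ and $h\in L^2(g)$ is locally Lipschitz, then $\operatorname{Var}_gh\le C\operatorname{tr}\operatorname{Cov}(g)\int|\nabla h|^2g$.

We also use the following consequence of Cauchy–Schwarz, valid for $D\ge0$:
$$\int(1+|x|)^kD\le C\|D\|_\infty^{1/2}\Big(\int(1+|x|)^{2k+d+1}D\Big)^{1/2}.\tag{5}$$

Both observations will be reduced to the condition
$$|\widehat f(\xi)-\widehat g(\xi)|\le e^{-R^2}\qquad(|\xi|\le R).\tag{$H_R$}$$

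**Lemma 3.1.** *Let $f,g\in\mathcal L_d$ with $\operatorname{Cov}(g)\le bI$. The following hold with constants and thresholds depending only on $d,\sigma,b$.*

1. *If $\mathcal O_a(f,g)\le\varepsilon$ for $a=W$ or $a=R$, and $\varepsilon$ is small, then $(H_R)$ holds with $R^2=\log(1/\varepsilon)/(4+\sigma^2)$.*
2. *If $f,g$ have the same mean and covariance and satisfy $(H_R)$, then $\mathcal O_W+\mathcal O_R+\|f^\sigma-g^\sigma\|_1\le Ce^{-cR^2}$.*

*Proof.* Translate both laws so that $g$ is centered. The density $g^\sigma$ is log-concave, and $-D^2\log g^\sigma=\sigma^{-2}I-\sigma^{-4}\operatorname{Cov}_g(X\mid Y)$. Its score is therefore $\sigma^{-2}$-Lipschitz. Since the score has mean zero,
$$|\nabla\log g^\sigma(y)|\le C(1+|y|).\tag{6}$$
Tweedie's formula $m_g(y)=y+\sigma^2\nabla\log g^\sigma(y)$ and orthogonality give, as in [1, Lemma 3.1],
$$\mathcal O_R=\sigma^4\int|\nabla\log f^\sigma-\nabla\log g^\sigma|^2f^\sigma .$$

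For the first claim, put $h=\sqrt{f^\sigma/g^\sigma}$. Cauchy–Schwarz and the Poincaré inequality yield
$$\|f^\sigma-g^\sigma\|_1^2\le4\operatorname{Var}_{g^\sigma}h\le C\mathcal O_R .$$
Also $|\widehat{f^\sigma}-\widehat{g^\sigma}|(\xi)\le|\xi|\mathcal O_W$. In either case, on $B_R$,
$$|\widehat f-\widehat g|\le CR\sqrt\varepsilon\,e^{\sigma^2R^2/2}=CRe^{-2R^2}\le e^{-R^2}.$$

For the second, put $D=|f^\sigma-g^\sigma|+|\nabla(f^\sigma-g^\sigma)|$. Fourier inversion gives $\|D\|_\infty\le Ce^{-cR^2}$. Each moment of $D\le(f+g)*(\phi_\sigma+|\nabla\phi_\sigma|)$ is bounded, by Borell's lemma. Hence (5) gives $\int(1+|y|)^2D\le Ce^{-cR^2}$, which controls the $L^1$ and $W_1$ distances. It also controls $\mathcal O_R$, because (6) now holds for both outputs and
$$f^\sigma(\nabla\log f^\sigma-\nabla\log g^\sigma)=\nabla(f^\sigma-g^\sigma)-(f^\sigma-g^\sigma)\nabla\log g^\sigma.\qquad\square$$

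## 4 Analytic continuation along the reference slopes

From here through Proposition 7.2 we make the following standing assumptions. The number $R$ exceeds a threshold depending only on $d,p$. The densities $f,g\in\mathcal L_d$ satisfy $(H_R)$, and
$$g=e^{-U},\qquad U\in C^2(\mathbb R^d),\qquad\mathbb E_gX=0,\qquad R^{-4}I\le\operatorname{Cov}(g)\le2I.\tag{7}$$
Constants depend only on $d,p$. Set
$$w=f-g,\quad L=\log R,\quad\alpha=\frac1{10d},\quad S=R^{1+\alpha},\quad N=4p+20,\quad\Omega=\{g\ge R^{-N}\}.$$

A linear change of variables in the isotropic envelopes gives
$$c\mathbf 1_{B_{cR^{-2}}}\le g\le CR^{2d}e^{-c|x|},\qquad(1+\|g\|_\infty^{1/2})\int\sqrt g\le C,\qquad\int|\nabla\sqrt g|\le CR^2.\tag{8}$$
Thus $\Omega$ is a compact subset of $B_{CL}$, and
$$\int_{\Omega^c}(g+|\nabla g|)\le R^{-N/2}\int(\sqrt g+2|\nabla\sqrt g|)\le R^{-2p-1}.\tag{9}$$

The truncation inequality for characteristic functions and $(H_R)$ give
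$$\Pr\nolimits_f(|X_j|>4)\le2\int_{-1/2}^{1/2}\big(1-\operatorname{Re}\widehat f(te_j)\big)\,dt\le\tfrac16+2e^{-R^2}\le\tfrac13 .$$
By Borell's lemma and Hölder's inequality, there is $c_0=c_0(d)\in(0,1]$ with
$$\int e^{c_0|x|}(f+g)\le4.\tag{10}$$

The next lemma is a form of the classical two-constants theorem.

**Lemma 4.1.** *Let $H$ be continuous on $0\le\operatorname{Re}z\le1$ and holomorphic inside, with $|H|\le1$. Suppose $|H(iy)|\le e^{-Q}$ for $|y|\le\rho$, where $Q>0$ and $0<\rho\le1$. Then, for an absolute $c$,*
$$\log|H(x+it)|\le-cQ\rho\sin(\pi x)e^{-\pi|t|}\qquad(0<x<1).$$

*Proof.* The function $\log|H|$ is subharmonic and nonpositive. It is therefore at most $-Q$ times the harmonic measure of $[-i\rho,i\rho]$, which equals
$$\int_{-\rho}^{\rho}\frac{\sin\pi x}{2(\cosh\pi(t-y)-\cos\pi x)}\,dy\ge\frac\rho2\sin(\pi x)e^{-\pi(|t|+1)}.\qquad\square$$

Define the truncated slope
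$$\vartheta(x)=\frac{\nabla U(x)}{\max\{1,|\nabla U(x)|/S\}}.$$
Convexity gives the reference an exponential moment in the direction of each slope. The input inherits it.

**Lemma 4.2 (Inherited tails).** *For every $x_0\in\Omega$,*
$$\int e^{\vartheta(x_0)\cdot(x-x_0)/4}(f+g)(x)\,dx\le C.$$

*Proof.* Put $Z(x)=\vartheta(x_0)\cdot(x-x_0)$, $\Lambda_f(t)=\int e^{tZ}f$ and $\Lambda_g(t)=\int e^{tZ}g$. We first check that, for a constant $C_1\ge1$,
$$R^{-C}\le\Lambda_g(t)\le C_1\qquad(0\le t\le1/2).\tag{11}$$
Convexity of $U$ gives $e^{tZ(x)}\le\max\{1,\sqrt{g(x_0)/g(x)}\}$, so the upper bound follows from (8). On the ball $(1-R^{-2})x_0+R^{-2}B_{cR^{-2}}$ we have $g\ge R^{-N}$ by log-concavity, and $|Z|\le CSL/R^2\le1$. This gives the lower bound.

Let $t_*=\sup\{t\in[0,1/4]:\Lambda_f(t)\le5C_1\}$. By (10), $t_*>0$. Fatou's lemma and convexity give $\Lambda_f\le5C_1$ on $[0,t_*]$. By $(H_R)$, Lemma 4.1 applies to $H(z)=(\Lambda_f-\Lambda_g)(t_*z)/(6C_1)$ with $Q=R^2$ and $\rho=R^{-\alpha}$. Writing $\delta=t_*/R$, we get
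$$|\Lambda_f(t)-\Lambda_g(t)|\le6C_1\exp(-cR^{1-\alpha})\qquad(t_*/2\le t\le t_*-\delta).\tag{12}$$

By (11), the convex function $\log\Lambda_g$ is bounded in modulus by $CL$ on $[0,2t_*]$. It is therefore $CL/t_*$-Lipschitz on $[t_*/2,t_*]$. With $t_1=t_*-2\delta$, equations (11) and (12) now imply
$$\Lambda_f(t_1)\le2C_1,\qquad\Lambda_f(t_1\pm\delta)/\Lambda_f(t_1)\le1+CL/R.$$
Let $\mathbb E_1$ denote expectation under the log-concave density $e^{t_1Z}f/\Lambda_f(t_1)$. Then $\mathbb E_1\cosh(\delta Z)\le1+CL/R$, so $\mathbb E_1(\delta Z)^2\le CL/R$. For large $R$, Borell's lemma gives $\mathbb E_1e^{3\delta|Z|}\le2$. Thus
$$\Lambda_f(t_*+\delta)\le2\Lambda_f(t_1)\le4C_1.$$
By convexity $\Lambda_f\le5C_1$ on $[0,t_*+\delta]$, which forces $t_*=1/4$. $\square$

**Proposition 4.3 (A frequency ellipsoid).** *There is a symmetric positive definite matrix $A$, with $|A|\le C/R$ and $|A^{-1}|\le R^2$, such that*
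$$|\widehat w(\xi)|\le\exp(-R^{1/3})\qquad(|A\xi|\le1),\tag{13}$$
$$|A\nabla U(x)|\le\frac{C_2}{L}\max\{1,|\nabla U(x)|/S\}\qquad(x\in\Omega).\tag{14}$$

*Proof.* Consider the compact set $\Theta=B_{c_0}\cup\{\vartheta(x)/4:x\in\Omega\}\subset B_S$. Put $\Phi(\zeta)=\int e^{\zeta\cdot x}w(x)\,dx$. By Lemma 4.2, (10), $\Omega\subset B_{CL}$ and Hölder's inequality, this integral converges absolutely when $\operatorname{Re}\zeta\in\operatorname{conv}\Theta$. There
$$|\Phi(\zeta)|\le e^\Gamma,\qquad\Gamma=CSL\le CR^{1.1}L.$$
Choose $v_1,\dots,v_d\in\Theta$ maximizing $|\det(v_1,\dots,v_d)|$. They form a basis. By Cramer's rule, every element of $\Theta$ has coordinates of modulus at most one in this basis.

*Continuation at a real tilt.* Fix $|\xi_0|\le R/2$. On the product of the strips $0\le\operatorname{Re}z_j\le1$, let
$$H(z)=e^{-\Gamma}\Phi\Big(i\xi_0+\frac1d\sum_jz_jv_j\Big).$$
Then $|H|\le1$, and $|H(iy)|\le e^{-R^2}$ when all $|y_j|\le R^{-\alpha}/2$. Apply Lemma 4.1 in one variable at a time, moving $z_j$ to $1/2+it_j$ with $|t_j|\le\alpha L/\pi$. Each step multiplies $Q$ by at least $cR^{-2\alpha}$. After $d$ steps, $Q\ge cR^{2-2\alpha d}=cR^{1.8}$. With $\bar v=\frac1{2d}\sum_jv_j$, this gives
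$$|\Phi(\bar v+i\xi)|\le e^{-R^{1.7}}\quad\text{for }\xi=\xi_0+\frac1d\sum_jt_jv_j,\quad|\xi_0|\le\frac R2,\quad|t_j|\le\frac{\alpha L}\pi.\tag{15}$$

*Removing the tilt.* Take $\xi$ as in (15), but with $|\xi_0|\le R/4$. Write $b=|\bar v|$, $n=\bar v/b$ and $\lambda=b+c_0\le S$. The coordinates of $c_0n\in\Theta$ equal $c_0/(2db)$, so $b\ge c_0/(2d)$. Consider
$$H_1(z)=\tfrac14e^{-\Gamma(1-z)}\Phi\big(i\xi+(b-\lambda z)n\big).$$
This function is bounded on the strip. Its modulus is at most one on both edges, using (10) on the right edge, and hence throughout. By (15), $|H_1(iy)|\le e^{-R^{1.7}}$ for $|y|\le R^{-\alpha}/4$.

At $z=b/\lambda\ge1/(2d+1)$ we have $\sin\pi z\ge c(1-z)$ and $1-z\ge c_0/S$. Lemma 4.1 gives
$$\log|\Phi(i\xi)|\le\log4+(1-z)(\Gamma-cR^{1.6})\le\log4-cR^{1/2}\le-R^{1/3}.$$
The same bound holds for $\log|\widehat w(\xi)|$, because $w$ is real.

*The ellipsoid.* Put
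$$P=R^2I+L^2\sum_jv_jv_j^\top,\qquad A=\frac{\pi d}\alpha P^{-1/2}.$$
The bounds on $|A|$ and $|A^{-1}|$ are immediate. Every $\xi$ equals $Ry+L\sum_jb_jv_j$, where $y=RP^{-1}\xi$ and $b_j=Lv_j\cdot P^{-1}\xi$. These satisfy $|y|^2+\sum_jb_j^2=|P^{-1/2}\xi|^2$. If $|A\xi|\le1$, this representation has $|\xi_0|\le R/4$ and $|t_j|\le\alpha L/\pi$, proving (13). Finally, $P\ge L^2v_jv_j^\top$ gives $|Av_j|\le\pi d/(\alpha L)$. Expanding $\vartheta(x)/4$ in the basis proves (14). $\square$

## 5 Pointwise comparison on ellipsoidal cells

Fix the probability density
$$\kappa(z)=c\prod_{i=1}^d\prod_{j\ge1}\operatorname{sinc}^2\Big(\frac{z_i}{10d\,j^{5/4}}\Big),\qquad\operatorname{sinc}t=\frac{\sin t}t,$$
a product of Ingham's type [13]. It is even and bounded below on $B_1$. Since $\sum_jj^{-5/4}<5$, its Fourier transform is supported in $B_1$. For large $|z|$, at least $c|z|^{4/5}$ factors are at most $e^{-2}$, so $\kappa(z)\le Ce^{-c|z|^{4/5}}$. The weight $\omega(z)=\exp(|z|^{2/3})$ therefore satisfies
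$$|z|\le\omega(z),\qquad\omega(y+z)\le\omega(y)\omega(z),\qquad\int\omega^k\kappa<\infty\quad\text{for every }k.$$

Let $\kappa_A$ be the image of $\kappa$ under $A$, and put $\eta=\exp(-R^{1/4})$. The ellipsoid in (13) has volume at most $CR^{2d}$. Fourier inversion gives, for all $x$,
$$\Big|\int w(x+Az)\kappa(z)\,dz\Big|+\Big|\int z\,w(x+Az)\kappa(z)\,dz\Big|\le\eta.\tag{16}$$
By (5) and (10), it follows that
$$\int(1+|x|^p)|w*\kappa_A|\le C\sqrt\eta.\tag{17}$$

Define $\beta(x)$ as the least $b\in(0,1)$ for which some $\theta\in\mathbb R^d$ satisfies
$$|\theta|^2\le b,\qquad\eta\le bg(x),\qquad\Big|\frac{g(x+Az)}{g(x)}-1+\theta\cdot z\Big|\le b\,\omega(z)\quad(z\in\mathbb R^d).\tag{18}$$
If there is no such $b$, put $\beta(x)=1$. Compactness in $\theta$ shows that the minimum is attained and that the sublevel sets of $\beta$ are closed.

**Lemma 5.1 (Second-order comparison).** *For all $x,u\in\mathbb R^d$,*
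$$\beta(x+Au)\le64\,\omega(u)^2\beta(x),\tag{19}$$
$$|f(x)-g(x)|\le C\beta(x)\,(f\vee g)(x).\tag{20}$$
*Moreover, for a sufficiently small $c>0$,*
$$(f\wedge g)(x+Au)\ge\tfrac14(f\vee g)(x)\qquad\text{whenever }\beta(x)\omega(u)^2\le c.\tag{21}$$

*Proof.* Write $b=\beta(x)$. There is nothing to prove if $b=1$, so take $\theta$ as in (18). Put
$$F(z)=\frac{f(x+Az)}{g(x)},\qquad G(z)=\frac{g(x+Az)}{g(x)}=1-\theta\cdot z+r(z),\qquad|r|\le b\omega .$$

*Slow variation.* Inequality (19) is trivial unless $b\omega(u)^2\le1/64$. In that case $|G(u)-1|\le1/4$, and
$$\Big|\frac{G(u+z)}{G(u)}-1+\frac{\theta\cdot z}{G(u)}\Big|=\frac{|r(u+z)-r(u)|}{G(u)}\le3b\,\omega(u)\omega(z).$$
So (18) holds at $x+Au$ with $3b\omega(u)$ and $\theta/G(u)$ in place of $b$ and $\theta$. This proves (19).

*Lower bound for $F$.* In proving (20) we may assume that $b$ is below a small fixed constant. Put
$$F_0(y)=\int F(y+z)\kappa(z)\,dz,\qquad F_1(y)=\int zF(y+z)\kappa(z)\,dz .$$
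By (16), (18) and the evenness of $\kappa$,
$$|F_0(y)-1+\theta\cdot y|\le Cb\,\omega(y),\qquad|F_1(y)|\le C\sqrt b\,\omega(y).\tag{22}$$
When $F_0(y)>0$, apply Jensen's inequality to the concave function $\log F$, and then to the convex function $t\log t$:
$$\log F\Big(y+\frac{F_1(y)}{F_0(y)}\Big)\ge\frac1{F_0(y)}\int(F\log F)(y+z)\kappa(z)\,dz\ge\log F_0(y).\tag{23}$$

We claim that, for a constant $C_3$,
$$F(u)\ge1-\theta\cdot u-C_3b\,\omega(u)^2\qquad(u\in\mathbb R^d).\tag{24}$$
Suppose first that $b\omega(u)^2\le c'$, with $c'$ small. By (22), every $y$ with $|y-u|\le1$ has $F_0(y)\ge1/2$ and
$$|F_1(y)|/F_0(y)<\delta:=C\sqrt b\,\omega(u)\le1 .$$
The convex set $\{F>F(u)\}$ does not contain $u$. It therefore lies in a half-space $\{v:(v-u)\cdot n\le0\}$ with $|n|=1$. For $y=u+\delta n$, the point $y+F_1(y)/F_0(y)$ is outside that half-space. By (23) and (22),
$$F(u)\ge F_0(y)\ge1-\theta\cdot u-|\theta|\delta-Cb\,\omega(u)\ge1-\theta\cdot u-Cb\,\omega(u).$$
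If instead $b\omega(u)^2>c'$, the right side of (24) is negative once $C_3$ is large, because $|\theta\cdot u|\le\sqrt b\,\omega(u)$. This proves (24).

*Upper bound for $F$.* The function $F(u)-1+\theta\cdot u+C_3b\omega(u)^2$ is nonnegative. By (22) at $y=0$, its integral against $\kappa$ is at most $Cb$. Hence some $u\in B_1$ has $F(u)\le1-\theta\cdot u+Cb$. Log-concavity, (24) and $|\theta|^2\le b$ give
$$F(0)\le\frac{F(u)^2}{F(2u)}\le\frac{1-2\theta\cdot u+Cb}{1-2\theta\cdot u-Cb}\le1+Cb .$$
Together with (24) at $u=0$, this proves (20).

Finally, (21) follows from (19), from (20) at $x$ and at $x+Au$, and from $G(u)\ge3/4$. $\square$

## 6 A weighted transport bound

**Proposition 6.1.** *Under the standing assumptions,*
$$\int|w|\beta^{p-1}\le C\int\beta^pg+C\sqrt\eta,\qquad W_p(f,g)^p\le CR^{-p}\int\beta^pg+C\sqrt\eta .$$

*Proof.* Write $w=w_+-w_-$. Where $w_->0$ we have $f\vee g=g$, so (20) gives $\int w_-\beta^{p-1}\le C\int\beta^pg$. Using (19) in both directions,
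$$c\beta^{p-1}\le\beta^{p-1}*\kappa_A\le C\beta^{p-1}.$$
With (17) and $\beta\le1$, this yields
$$\int w_+\beta^{p-1}\le C\int(w_+*\kappa_A)\beta^{p-1}\le C\int(w_-*\kappa_A)\beta^{p-1}+C\sqrt\eta\le C\int w_-\beta^{p-1}+C\sqrt\eta .$$
The first assertion follows.

Put $m=f\wedge g$, so that $f=m+w_+$ and $g=m+w_-$. Fix $z$ and a sign. The probability densities $\rho_t=m+w_\pm(\cdot-tAz)$ solve the continuity equation with flux $j_t=Az\,w_\pm(\cdot-tAz)$. We use the dynamic bound
$$W_p(\rho_0,\rho_1)^p\le\int_0^1\!\!\int|j_t|^p\rho_t^{1-p}\,dx\,dt .$$
For $p>1$ this is [14, Theorem 8.3.1]. For $p=1$ it follows by translating $w_\pm$. After a change of variables, the inner integral equals
$$|Az|^p\int w_\pm(x)\Big(\frac{w_\pm(x)}{m(x+tAz)+w_\pm(x)}\Big)^{p-1}dx .$$
The ratio is at most $C\beta(x)\omega(z)^2$. Indeed, this follows from (20) and (21) if $\beta(x)\omega(z)^2\le c$, and otherwise from the ratio being at most one. Averaging over $z\sim\kappa$ and using convexity of $W_p^p$,
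$$W_p(m+w_\pm,\ m+w_\pm*\kappa_A)^p\le CR^{-p}\int w_\pm\beta^{p-1}.$$

The two densities $m+w_\pm*\kappa_A$ differ by $w*\kappa_A$. The inequality $W_p(\mu,\nu)^p\le2^{p-1}\int|x|^p\,d|\mu-\nu|$ from [15, Theorem 6.15], together with (17), bounds the cost between them by $C\sqrt\eta$. The triangle inequality completes the proof. $\square$

## 7 Curvature along lines and the upper bounds

It remains to estimate $\int\beta^pg$, which no longer involves the input.

**Lemma 7.1.** *Let $u\in C^2(\mathbb R)$ be convex with $\rho=e^{-u}$ integrable, and let $1\le q\le p$. Then*
$$\int|u'|^{2q}\rho\le(2q-1)^q\int(u'')^q\rho.\tag{25}$$
*Put $\delta(t)=\min\{1,u(t+1)+u(t-1)-2u(t)\}$ and $E_\lambda=\lambda^{-1}\int_{\{|u'|>\lambda\}}|\rho'|$. For every $\lambda>0$,*
$$\int\delta^p\rho\le C\min\Big\{\lambda^p\int|\rho'|,\ \lambda^{p-q}\int(u'')^q\rho\Big\}+CE_\lambda.\tag{26}$$

*Proof.* Integrate by parts on a compact interval containing a minimum point of $u$. The boundary terms are nonpositive, so on that interval
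$$\int|u'|^{2q}\rho\le(2q-1)\int|u'|^{2q-2}u''\rho .$$
Hölder's inequality and exhaustion of $\mathbb R$ prove (25).

Suppose $\lambda\le1$. Let $J$ be the interval $\{|u'|\le\lambda\}$, and let $J_0=\{t:[t-1,t+1]\subset J\}$. The $\rho$-mass outside $J$ is at most $E_\lambda$. At a finite endpoint of $J$, the value of $\rho$ equals the integral of $|\rho'|$ beyond that endpoint, so it is at most $\lambda E_\lambda$. Thus $J\setminus J_0$ has mass at most $2eE_\lambda$.

For $t\in J_0$ we have $\delta(t)\le\int_{t-1}^{t+1}u''\le2\lambda$. Also $\int_{J_0}\delta\le2\int_Ju''\le4\lambda$. Since $\sup\rho=\frac12\int|\rho'|$, this gives the first bound in (26). For the second, $\rho(t)\le e\rho(t')$ when $t\in J_0$ and $|t'-t|\le1$. Jensen's inequality then gives
$$\delta(t)^p\rho(t)\le C\lambda^{p-q}\int_{t-1}^{t+1}(u'')^q\rho ,$$
and we integrate over $J_0$.

For $\lambda>1$, use the case $\lambda=1$, noting that $E_1\le\int|\rho'|$ and that $E_1\le\int|u'|^{2q}\rho$ is controlled by (25). $\square$

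Write
$$J_q=\int(\Delta U)^qg,\qquad\mathcal E=\frac1S\int_{\{|\nabla U|>S\}}|\nabla g|+R^{-2p-1}.$$
Applying (25) on lines parallel to the axes gives
$$\int|\nabla U|^{2q}g\le CJ_q.\tag{27}$$

**Proposition 7.2.** *For $1\le q\le p$,*
$$\int\beta^pg\le C(\mathcal D+\mathcal E),\qquad\mathcal D=\min\Big\{L^{-p}\int|A\nabla g|,\ L^{q-p}R^{-2q}J_q\Big\}.$$

*Proof.* Let $\Omega_0=\Omega\cap\{|\nabla U|\le S\}$. By (9), its complement has $g$-mass at most $\mathcal E$. Fix $x\in\Omega_0$ and put $\theta=A\nabla U(x)$, so that $|\theta|\le C_2/L$ by (14). Write
$$G(z)=\frac{g(x+Az)}{g(x)}=e^{-\theta\cdot z-D(z)},$$
where $D$ is convex and nonnegative, with $D(0)=0$. By (8) and $g(x)\ge R^{-N}$,
$$\log G(z)\le\min\{C_2|z|/L,\ CL\}\le C\sqrt{|z|}.$$
It follows that
$$|G(z)-1+\theta\cdot z|\le\begin{cases}|\theta|^2|z|^2+e\min\{1,D(z)\},&|\theta||z|\le1,\\ 3|\theta|^2|z|^2e^{C\sqrt{|z|}},&|\theta||z|>1.\end{cases}$$

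Define $\delta_v(x)=\min\{1,U(x+v)+U(x-v)-2U(x)\}$. For $z\ne0$ and $k=\lceil\sum_i|z_i|\rceil$, the point $z$ lies in the convex hull of the points $\pm ke_i$. Hence $\min\{1,D(z)\}\le\max_i\delta_{kAe_i}(x)$. Since $\omega(z)\ge ck^4$ and $\omega(z)\ge c|z|^2e^{C\sqrt{|z|}}$, the definition of $\beta$ gives
$$\beta(x)\le\eta R^N+C|A\nabla U(x)|^2+C\sum_{i=1}^d\sum_{k\ge1}k^{-4}\delta_{kAe_i}(x)\qquad(x\in\Omega_0).\tag{28}$$

We estimate the three terms in $L^p(g)$. The $p$th power of the first is at most $\mathcal E$. For the second, use $|A\nabla U|\le C_2/L$ on $\Omega_0$, together with $|A|\le C/R$ and (27):
$$\int_{\Omega_0}|A\nabla U|^{2p}g\le C\min\Big\{L^{1-2p}\int|A\nabla g|,\ L^{2q-2p}R^{-2q}J_q\Big\}\le C\mathcal D.$$

For the third, take $v=kAe_i$ and $\lambda=C_2k/L$. By (14), $|v\cdot\nabla U|\le\lambda\max\{1,|\nabla U|/S\}$ on $\Omega$. Also $|v|/\lambda\le C$. With (9), these give
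$$\frac1\lambda\int_{\{|v\cdot\nabla U|>\lambda\}}|v\cdot\nabla g|\le C\mathcal E .$$
Apply (26) to $u(t)=U(y+tv)$ and integrate over $y\in v^\perp$ against $|v|\,dy$. Since $u''\le|v|^2\Delta U$,
$$\int\delta_v^pg\le C\min\Big\{\lambda^p\int|v\cdot\nabla g|,\ \lambda^{p-q}|v|^{2q}J_q\Big\}+C\mathcal E\le Ck^{2p}(\mathcal D+\mathcal E).$$
Minkowski's inequality now sums the series in (28). $\square$

We can now drop the standing assumption (7).

**Proposition 7.3.** *Let $g\in\mathcal G$ and $f\in\mathcal L_d$ satisfy $(H_R)$, with $R$ large. Then $W_p(f,g)\le Cr_{\mathcal G,p}(R^2)$. If $f,g\in\mathcal C_d$, then also $\|f-g\|_p\le CR^{-1/p}/\log R$.*

*Proof.* *The class $\mathcal K_{q,K}$.* Since $\mathcal K_{q,K}\subset\mathcal K_{p,K}$ for $q\ge p$, we may assume $q\le p$. Condition (7) holds. By (27), $\mathcal E\le CS^{-2q}J_q+R^{-2p-1}\le CR^{-2q-\alpha}$. Propositions 6.1 and 7.2 give
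$$W_p(f,g)^p\le CR^{-p-2q}L^{q-p}.$$

In the other two cases, convolve both densities with $\phi_\tau$. This preserves log-concavity and $(H_R)$, and changes their $W_p$ distance by at most $C\tau$. For the choices of $\tau$ below, (7) holds and $\tau$ is negligible compared with the claimed bound. We keep the names $f,g$ for the smoothed densities.

*The class $\mathcal C_d$.* Take $\tau=R^{-3}$. Then $\int|\nabla g|\le C$, so $\int|A\nabla g|\le C/R$ and $\mathcal E\le C/S$. Hence
$$\int\beta^pg\le CR^{-1}L^{-p},\qquad W_p(f,g)^p\le CR^{-p-1}L^{-p}.$$
If the original input is also isotropic, both densities are bounded by $C$. Then (20) gives $\int|w|^p\le C\int|w|\beta^{p-1}\le CR^{-1}L^{-p}$. Smoothing moves each density by at most $C\tau^{1/p}$ in $L^p$, because its supremum and total variation are bounded. This proves the $L^p$ assertion.

*The class $\mathcal B_d$.* Take $\tau=R^{-1-\alpha/2}$. Then $\int|\nabla g|\le C/\tau$, so $\mathcal E\le CR^{-\alpha/2}$. By (14) and (9),
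$$\int|A\nabla g|\le\frac{C_2}L\Big(1+\frac1S\int|\nabla g|\Big)+R^{-2p-1}\le\frac CL .$$
Hence $W_p(f,g)^p\le CR^{-p}L^{-p-1}$. $\square$

Proposition 7.3 and the first part of Lemma 3.1 prove the upper bound in Theorem 2.1.

## 8 Matching families

Both perturbations below are third derivatives of Schwartz functions, so they leave the mass, mean and covariance unchanged. To check log-concavity, let $g=e^{-U}$, $f=g+w$ and $h=w/g$, with $|h|\le1/2$. Differentiation gives
$$D^2(-\log f)=\frac{D^2U-\mathcal H}{1+h}+\frac{\nabla h\nabla h^\top}{(1+h)^2},\qquad\mathcal H=\frac{D^2w+\nabla w\nabla U^\top+\nabla U\nabla w^\top+w\nabla U\nabla U^\top}{g}.\tag{29}$$

The first family is a variant of the one in [1, Section 9].

**Lemma 8.1 (A spread oscillation).** *Let $g=e^{-U}\in\mathcal L_d$, with $U\in C^2$, satisfy (3). For every large $T$ there is $f\in\mathcal L_d$, with the mean and covariance of $g$, such that $(H_{cT})$ holds and $W_1(f,g)\ge cT^{-3}$. If $g=\phi_1$, one can take $f$ smooth and in $\mathcal K_{q,K}$.*

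*Proof.* Put $b=4C_0+2$ and
$$w=a_0T^{-5}\partial_1^3\big(e^{-b|x|^2}\sin Tx_1\big).$$
Then $|D^jw|\le Ca_0T^{j-2}e^{-b|x|^2/2}$ for $j\le2$. The convex function $U$ is bounded below, so (3) gives $|\nabla U|\le C(1+|x|^2)$. Consequently
$$|h|+|\nabla h|+|\mathcal H|\le Ca_0e^{-C_0(1+|x|^2)}.$$
For a small fixed $a_0$, equations (3) and (29) show that $f=g+w$ is positive and log-concave. If $g=\phi_1$, they give $|D^2(-\log f)-I|\le Ca_0$. Since $K>d$, a small $a_0$ then ensures $f\in\mathcal K_{q,K}$.

For $|\xi|\le T/2$ we have $|\widehat w(\xi)|\le Ce^{-T^2/(16b)}$, which gives $(H_{cT})$. Testing against the $1$-Lipschitz function $T^{-1}\cos Tx_1$ and integrating by parts,
$$W_1(f,g)\ge a_0T^{-3}\int e^{-b|x|^2}\sin^2(Tx_1)\,dx\ge cT^{-3}.\qquad\square$$

The second family is one-dimensional. For large $T$, write $\langle t\rangle=\sqrt{1+t^2}$ and put
$$s=\frac T{6\log T},\qquad u_T(y)=\frac s{2T}\big(\langle Ty\rangle+Ty\big).$$
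Then
$$0\le u_T(y)-sy_+\le\frac s{2T},\qquad0\le u_T'\le s,\qquad u_T''(y)=\frac{sT}2\langle Ty\rangle^{-3}.\tag{30}$$

**Lemma 8.2 (A packet in a bend).** *Let $V$ be smooth and convex on $\mathbb R$, with $|V'|\le s$ and $e^{-V}$ integrable. Let $x_0\in\mathbb R$, let $g$ be the density proportional to $\exp(-V(x)-u_T(x-x_0))$, and put $\gamma=g(x_0)$. For large $T$ there is a smooth positive $f\in\mathcal L_1$, with the mean and variance of $g$, such that $(H_T)$ holds and*
$$|f/g-1|\le Cs/T,\qquad(-\log f)''\le(1+Cs/T)\big(V''+3u_T''(\cdot-x_0)\big),\tag{31}$$
$$W_p(f,g)^p\ge\frac{c\gamma}{T(T\log T)^p},\qquad\|f-g\|_p^p\ge\frac{c\gamma^p}{T(\log T)^p}.\tag{32}$$
*The constants and the threshold for $T$ do not depend on $V$ or $x_0$.*

*Proof.* Fix a real even Schwartz function $\psi\ne0$ with $\widehat\psi\ge0$ supported in $2\le|\xi|\le3$. Then $\psi''(0)<0$. Define $\chi$ by $\widehat\chi(\xi)=ce^{-\cosh\xi}$, normalized so that $\chi(0)=1$. Moving the inversion contour to $\operatorname{Im}\xi=\pm1$ gives $|\chi^{(j)}(y)|\le C_je^{-|y|}$. Put
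$$\Psi(y)=\psi(Ty)\chi(2sy),\qquad w(x_0+y)=a_0\gamma sT^{-4}\Psi'''(y),\qquad f=g+w .$$

*Log-concavity.* The potential $U$ of $g$ has $|U'|\le2s\le T$. Hence $g(x_0+y)\ge\gamma e^{-2s|y|}$, and integration gives $\gamma\le s$. For $j\le2$ we obtain
$$|w^{(j)}(x_0+y)|\le Ca_0sT^{j-1}\langle Ty\rangle^{-3}g(x_0+y).$$
In the notation of (29), it follows that $|h|\le Cs/T$. For a small fixed $a_0$, both $|\mathcal H|$ and $4h'^2$ are at most $u_T''(\cdot-x_0)$. Thus $f$ is log-concave and satisfies (31).

*Low frequencies.* We have
$$\widehat\Psi(\xi)=\frac1{4\pi s}\int\widehat\psi(\zeta)\,\widehat\chi\Big(\frac{\xi-T\zeta}{2s}\Big)d\zeta .$$
For $|\xi|\le T$, the argument of $\widehat\chi$ has modulus at least $T/(2s)=3\log T$. Hence $|\widehat w(\xi)|\le Ce^{-T^3/2}\le e^{-T^2}$.

*Separation.* Since $s/T\to0$, the functions $t\mapsto\Psi(t/T)$ converge to $\psi$ in $C^3$ on compact sets. This proves the $L^p$ bound in (32). It also shows that the distribution functions $\mathsf F,\mathsf G$ of $f,g$ satisfy, for a fixed $c'\in(0,1]$,
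$$|\mathsf F(x)-\mathsf G(x)|=a_0\gamma sT^{-4}|\Psi''(x-x_0)|\ge c\gamma s/T^2\qquad(|x-x_0|\le c'/T).$$
On $|x-x_0|\le2/T$, both densities lie between $\gamma/2$ and $2\gamma$. The optimal map $\mathsf T=\mathsf F^{-1}\circ\mathsf G$ satisfies $\mathsf F(\mathsf Tx)-\mathsf F(x)=\mathsf G(x)-\mathsf F(x)$. It therefore moves each point with $|x-x_0|\le c'/T$ by at least $\min\{1/T,cs/T^2\}$. These points have $g$-mass at least $c\gamma/T$, which proves the remaining bound. $\square$

*Proof of the lower bound in Theorem 2.1.* For each class and each large $T$, we construct $f,g\in\mathcal G$ with equal covariance such that
$$(H_{cT})\text{ holds},\qquad W_p(f,g)\ge c\,r_{\mathcal G,p}(T^2).\tag{33}$$
The second part of Lemma 3.1 then gives the result on taking $T=C\sqrt{\log(1/\varepsilon)}$.

For $\mathcal K_{q,K}$ with $q\ge p$, use Lemma 8.1 at $g=\phi_1$. In the other cases we take a pair from Lemma 8.2, center it, and multiply both densities by a standard Gaussian density in the other $d-1$ coordinates. This preserves the Fourier bound and does not decrease $W_p$. For the isotropic classes we first rescale the pair to variance one. The scale factor will stay bounded above and below, so it affects only the constants in (33).

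*The class $\mathcal C_d$.* Take $V(x)=\langle x\rangle$ and $x_0=0$. By (30) and dominated convergence, $g$ tends to the normalized restriction of $e^{-V}$ to $x<0$. Its variance converges to a positive number, and $\gamma\asymp1$. By (32), $W_p\ge cT^{-1-1/p}/\log T$.

*The class $\mathcal B_d$.* Take $V(x)=\langle sx\rangle$ and $x_0=0$. Then $\gamma\asymp s$ and the variance is $O(s^{-2})$. By (32), $W_p\ge cT^{-1}(\log T)^{-1-1/p}$.

*The class $\mathcal K_{q,K}$ with $q<p$.* Take $V(x)=M\sqrt{M^2+x^2}$, so that $|V'|\le M$ and $V''\le1$. Let $g_V$ be the density proportional to $e^{-V}$ and $\nu_M$ its variance. Since $V(x)-M^2$ increases to $x^2/2$ as $M\to\infty$, we have $\nu_M\to1$.

For a fixed $\gamma_0>0$, choose $x_0>0$ with $g_V(x_0)=\gamma_0T(sT)^{-q}$. As $T\to\infty$, we have $x_0\to\infty$, $\gamma/g_V(x_0)\to1$, and the variance of $g$ tends to $\nu_M$. Splitting at $|y|=1$ gives
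$$\int u_T''(y)^qg(x_0+y)\,dy\le C_M\gamma\frac{(sT)^q}T+T^{-q}\le C_M\gamma_0+o(1).$$
By (31), after rescaling and adding the Gaussian coordinates, the Laplacian of each potential has $L^q$ norm under its own density at most
$$d-1+\nu_M(1+C_M\gamma_0^{1/q})+o(1).$$
Fix $M$ large and then $\gamma_0$ small, so that this is eventually below $K$. Then $f,g\in\mathcal K_{q,K}$, and (32) gives $W_p^p\ge cT^{-p-2q}(\log T)^{q-p}$. $\square$

## 9 Individual references

*Proof of Corollary 2.2.* Lemma 3.1 gives $(H_R)$ with $R^2\asymp\log(1/\varepsilon)$. Apply to both laws the affine map that makes $g$ isotropic. The new pair satisfies $(H_{cR})$, and $W_p$ changes by a bounded factor. Since $D^2U\ge0$, the Laplacian of the potential also changes by a bounded factor. The new reference thus lies in some $\mathcal K_{p,K}$, and Proposition 7.3 gives the upper bound. The lower bound follows from Lemmas 8.1 and 3.1, with $T=C\sqrt{\log(1/\varepsilon)}$. $\square$

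*Proof of Corollary 2.3.* Taking products with Gaussians reduces the claim to $d=1$. The class $\mathcal C_1$ is compact in $W_p$, by its exponential envelope and the stability of log-concavity under weak limits. Let $O_k$ consist of those $g\in\mathcal C_1$ for which some $\varepsilon<1/k$ and some $f\in\mathcal L_1$ satisfy
$$\mathcal O_W(f,g)<\varepsilon,\qquad W_p(f,g)>k\varphi(\varepsilon).$$
Each $O_k$ is open. By Baire's theorem, it suffices to show that each is dense.

Convolving with narrow Laplace and Gaussian densities approximates any member of $\mathcal C_1$ by a density $e^{-V}$ with $V$ smooth, convex and Lipschitz. Fix a large $x_0$ and let $T\to\infty$ in Lemma 8.2. The references converge to the normalized restriction of $e^{-V}$ to $x<x_0$, and $\gamma$ stays bounded below. All these approximations hold in every finite Wasserstein order, so the standardized references can be made as close to the given density as desired. The standardized pairs satisfy (33) for $\mathcal C_1$, with constants independent of $T$. By Lemma 3.1 and the hypothesis on $\varphi$, the references lie in $O_k$ for large $T$. $\square$

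## 10 Estimation from noisy samples

*Proof of Theorem 2.4.* Let $Q_n$ be the empirical law of the observations. By [1, Lemma 11.1], laws with a common second-moment bound satisfy $\mathbb EW_1(Q_n,Q)\le Cn^{-b}$, with $b=1/(4d+4)$. This applies to $Q=g^\sigma$ uniformly over $\mathcal B_d$.

Choose a countable $W_1$-dense subset $\{g_j\}$ of $\mathcal G$. Let $\widehat g_n$ be the first $g_j$ with
$$W_1(g_j^\sigma,Q_n)<\inf_kW_1(g_k^\sigma,Q_n)+n^{-b/2}.$$
This selection is measurable. Outside an event of probability at most $Cn^{-b/2}$, we have $W_1(Q_n,g^\sigma)\le n^{-b/2}$, and hence $\mathcal O_W(\widehat g_n,g)\le3n^{-b/2}$. There Lemma 3.1 and Proposition 7.3 bound both losses by the stated orders. The exceptional event contributes $O(n^{-b/2})$, because $\mathcal B_d$ has finite $W_p$ diameter and $\mathcal C_d$ has finite $L^p$ diameter.

For the lower bounds, take the pair (33) with $T=C\sqrt{\log n}$. For large $C$, Lemma 3.1 gives $\|f^\sigma-g^\sigma\|_1\le n^{-2}$. The two laws of the sample are then within $1/n$ in total variation. By the triangle inequality, the two risks of any estimator sum to at least $(1-1/n)$ times the distance between $f$ and $g$. For $W_p$ this distance is bounded below by (33). For the pair constructed in $\mathcal C_d$, (32) gives $\|f-g\|_p\ge cT^{-1/p}/\log T$, which proves (4). $\square$
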